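# A Short Convergence Proof for Robust Sum-Rate Maximization in MIMO Cognitive Radio Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yang, Scutari, Song, and Palomar maximize the sum-rate of a MIMO Cognitive Radio (CR) network under worst-case interference constraints by successive convex approximation (SCA). Their main convergence theorem assumes strongly concave approximations and vanishing, nonsummable step-sizes in (0,1]. It asserts that each limit point is stationary and is not a local minimum. We give a short, self-contained proof; the second assertion needs one nonzero direct channel and is false otherwise. The key is a three-line inequality: a step of size γ multiplies the Frank–Wolfe gap by at most 1−γ, up to a term controlled by the gain in sum-rate. This inequality replaces the Lipschitz analysis of the best-response map, the characterization of its fixed points, and the usual level-crossing argument. The same proof covers starting points that violate the interference constraints. It also covers inexact best-responses whose errors, weighted by the step-sizes, are summable, without requiring square-summable step-sizes.**

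***Index Terms*—Cognitive Radio, Convergence Analysis, Frank–Wolfe Gap, MIMO Interference Channel, Successive Convex Approximation.**

## I. Introduction

IN A Cognitive Radio (CR) network, secondary users (SUs) reuse a band licensed to primary users (PUs). They must limit the total interference at each PU, although their channels to the PUs are known only approximately. Maximizing the SUs' sum-rate under this requirement is a nonconvex problem with coupling constraints.

A successive convex approximation (SCA) method for this problem was proposed in [1]. Its convergence theorem [1, Th. 9] and the inexact counterpart [1, Th. 11] underlie all the distributed sum-rate algorithms of that paper, and they are our subject. The game-theoretical design of [1] is a separate result and is not considered here.

The proofs of such theorems that we know of [1–4] share five steps: i) the best-response map is shown to be Lipschitz continuous; ii) its fixed points are identified with the stationary points; iii) an ascent inequality is derived; iv) the best-response residual is shown to vanish along a subsequence; and v) the whole residual sequence is shown to vanish, by ruling out infinitely many crossings between two positive levels. Step v) is the classical argument for gradient methods [5]. It can be delegated to a general result such as [6, Lemma A.5] or [7, Th. 2.1], but the proofs given there contain the same crossing construction.

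*A Direct Argument.* We keep only step iii). Instead of the best-response residual, we track the Frank–Wolfe gap [8], whose zeros are the stationary points by definition. Since each iterate is a convex combination of the previous iterate and a best-response, the gap obeys a linear recursive inequality. Unrolling the inequality for the squared gap shows that it vanishes along the whole sequence. Best-responses at different points are never compared.

*Full Scope of the Theorem.* The algorithms in [1] may be started at a point that meets only the power constraints, and inexact updates may violate the interference constraints too. One auxiliary sequence handles both situations. A direct computation then excludes local minima, provided that some direct channel is nonzero.

*Notations:* Variables are tuples $\mathbf Q=(\mathbf Q_i)_{i=1}^I$ of Hermitian matrices, with inner product $\langle\mathbf X,\mathbf Y\rangle\triangleq\sum_i\operatorname{tr}(\mathbf X_i\mathbf Y_i)$ and Frobenius norm $\|\cdot\|$. Gradients refer to this inner product. For a function $\widetilde U(\mathbf Y;\mathbf Q)$, the symbol $\nabla\widetilde U$ denotes the gradient in $\mathbf Y$.

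Section II recalls the problem, and Section III states the algorithm and the theorem. Section IV concludes. The complete proofs are in the two appendices.

## II. System Model and Problem Formulation

### A. System model

We use the model of [1], with $I$ SUs and $P$ PUs. Let $\mathbf Q_i$ be the transmit covariance of SU $i$, let $\mathbf H_{ij}$ be the channel from secondary transmitter $j$ to secondary receiver $i$, and let $\mathbf R_{n_i}\succ\mathbf 0$ be the noise covariance. With

$$\mathbf R_i(\mathbf Q)\triangleq\mathbf R_{n_i}+\sum\nolimits_{j\ne i}\mathbf H_{ij}\mathbf Q_j\mathbf H_{ij}^H,\qquad \mathbf S_i(\mathbf Q)\triangleq\mathbf R_i(\mathbf Q)+\mathbf H_{ii}\mathbf Q_i\mathbf H_{ii}^H,$$

the rate of SU $i$ is

$$r_i(\mathbf Q_i,\mathbf Q_{-i})\triangleq\log\det\mathbf S_i(\mathbf Q)-\log\det\mathbf R_i(\mathbf Q),\tag{1}$$

where $\mathbf Q_{-i}\triangleq(\mathbf Q_j)_{j\neq i}$. The rates are infinitely differentiable on the open set $\Omega$ where all $\mathbf R_i(\mathbf Q)$ and $\mathbf S_i(\mathbf Q)$ are positive definite. This set contains every positive semidefinite tuple.

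The local set $\mathcal Q_i$ consists of the matrices $\mathbf Q_i\succeq\mathbf 0$ whose trace, largest eigenvalue, and diagonal entries do not exceed given positive budgets.

*Interference constraints.* The channel from SU $i$ to PU $p$ lies in a known compact ellipsoid $\mathcal B_{pi}$. The worst-case interference is thus $\phi_{pi}(\mathbf Q_i)\triangleq\max_{\mathbf B\in\mathcal B_{pi}}\operatorname{tr}(\mathbf B\mathbf Q_i\mathbf B^H)$. Given limits $I_p^{\max}>0$, the feasible set is

$$\mathcal Q\triangleq\Big\{\mathbf Q:\ \mathbf Q_i\in\mathcal Q_i\ \ \forall i,\quad \sum\nolimits_i\phi_{pi}(\mathbf Q_i)\le I_p^{\max}\ \ \forall p\Big\}.\tag{2}$$

Each $\phi_{pi}$ is convex, continuous, and zero at the origin. Hence $\mathcal Q$ is compact and convex, and it contains $(s\mathbf I)_{i=1}^I$ for all small $s\ge0$. We denote its diameter by $D$.

### B. Social-oriented design

The design problem [1, eq. (8)] is

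$$\underset{\mathbf Q\in\mathcal Q}{\text{maximize}}\quad U(\mathbf Q)\triangleq\sum\nolimits_{i=1}^I r_i(\mathbf Q_i,\mathbf Q_{-i}).\tag{3}$$

Its Frank–Wolfe gap at $\mathbf Q\in\mathcal Q$ is

$$g(\mathbf Q)\triangleq\max_{\mathbf Y\in\mathcal Q}\ \langle\nabla U(\mathbf Q),\mathbf Y-\mathbf Q\rangle.\tag{4}$$

The function $g$ is continuous and nonnegative on $\mathcal Q$. By definition, a point $\mathbf Q\in\mathcal Q$ is *stationary* if and only if $g(\mathbf Q)=0$.

*Related Works.* Gap functions are known to decay exponentially along continuous-time best-response dynamics in zero-sum games [9] and in monotone variational inequalities [10, 11]. In [10, 11], convergence is transferred to the discrete iteration through a differential inclusion. Here $-\nabla U$ need not be monotone; we work in discrete time and control the resulting extra term by the ascent of $U$. Squaring an averaging recursion by convexity appears in [12], for the error of a gradient estimate. Our ascent estimate is that of [1, 2], the scalar Lemma 4 is classical (cf. [13]), and auxiliary sequences are a familiar device in perturbed iterate analysis [14]. Our contribution is the gap recursion for SCA and the short proof built on it.

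## III. Social-oriented Sum-Rate Maximization

### A. SCA-based algorithm

At $\mathbf Q\in\Omega$, the method of [1] replaces $U$ by

$$\widetilde U(\mathbf Y;\mathbf Q)\triangleq\sum_{i=1}^I\Big\{r_i(\mathbf Y_i,\mathbf Q_{-i})+\langle\boldsymbol\Pi_i(\mathbf Q),\mathbf Y_i-\mathbf Q_i\rangle-\frac{\tau_i}{2}\|\mathbf Y_i-\mathbf Q_i\|^2\Big\},\tag{5}$$

where $\boldsymbol\Pi_i(\mathbf Q)\triangleq\sum_{j\ne i}\nabla_{\mathbf Q_i}r_j(\mathbf Q)$. As in [1, Th. 9] and its footnote, we assume for each $i$ that

$$\tau_i>0,\quad\text{or}\quad\tau_i=0\ \text{ and }\ \mathbf H_{ii}\text{ has full column rank}.\tag{6}$$

We use three elementary properties of (5).

**(P1)** *Consistency:* $\nabla\widetilde U(\mathbf Q;\mathbf Q)=\nabla U(\mathbf Q)$, by the definition of $\boldsymbol\Pi_i$.

**(P2)** *Smoothness:* Fix a compact convex neighborhood $\mathcal N\subset\Omega$ of $\mathcal Q$. Second derivatives are bounded on compact sets. Hence there is $L>0$ such that $\nabla U$ is $L$-Lipschitz on $\mathcal Q$, and $\nabla\widetilde U$ is $L$-Lipschitz in each argument on $\mathcal Q\times\mathcal N$.

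**(P3)** *Strong concavity:* There is $c>0$ such that $\widetilde U(\cdot\,;\mathbf Q)$ is $c$-strongly concave on $\mathcal Q$ for every $\mathbf Q\in\mathcal Q$. Indeed, for $\mathbf Q\in\Omega$, its second derivative at $\mathbf Y\in\mathcal Q$ along $\mathbf V$ is

$$-\sum\nolimits_i\Big(\big\|\mathbf M_i^{-1/2}\mathbf H_{ii}\mathbf V_i\mathbf H_{ii}^H\mathbf M_i^{-1/2}\big\|^2+\tau_i\|\mathbf V_i\|^2\Big),$$

with $\mathbf M_i\triangleq\mathbf R_i(\mathbf Q)+\mathbf H_{ii}\mathbf Y_i\mathbf H_{ii}^H$. By (6), this is negative for $\mathbf V\neq\mathbf 0$. Take $-c$ to be its maximum over the compact set where $\mathbf Y,\mathbf Q\in\mathcal Q$ and $\|\mathbf V\|=1$.

The same formula shows that the best-response

$$\hat{\mathbf Q}(\mathbf Q)\triangleq\underset{\mathbf Y\in\mathcal Q}{\arg\max}\ \widetilde U(\mathbf Y;\mathbf Q)\tag{7}$$

is unique for each $\mathbf Q\in\Omega$. Algorithm 1 below is [1, Algorithm 4], and for $\epsilon^\nu\equiv0$ it is [1, Algorithm 3].

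---

**Algorithm 1: Exact or Inexact SCA for Problem (3)** [1]

**Data:** $\mathbf Q_i^0\in\mathcal Q_i$ for all $i$; weights $\tau_i$; step-sizes $\gamma^\nu$; tolerances $\epsilon^\nu\ge0$. For $\nu=0,1,\dots$:

**(S.1):** Stop if $\mathbf Q^\nu$ is a stationary point of (3).

**(S.2):** Choose $\mathbf Z^\nu$ with $\|\mathbf Z^\nu-\hat{\mathbf Q}(\mathbf Q^\nu)\|\le\epsilon^\nu$.

**(S.3):** Put $\mathbf Q^{\nu+1}=(1-\gamma^\nu)\mathbf Q^\nu+\gamma^\nu\mathbf Z^\nu$.

---

Step (S.2) presupposes that the rates are defined at $\mathbf Q^\nu$, that is, $\mathbf Q^\nu\in\Omega$. For $\gamma^\nu\in(0,1]$ this is automatic whenever the $\mathbf Z^\nu$ are positive semidefinite, and in particular in the exact case.

### B. Convergence analysis

The mechanism is easiest to see for exact updates from a feasible point. Write $d^\nu=\|\hat{\mathbf Q}(\mathbf Q^\nu)-\mathbf Q^\nu\|$. Once $\gamma^\nu\le c/L$, Proposition 3 in Appendix A gives

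$$U(\mathbf Q^{\nu+1})-U(\mathbf Q^\nu)\ge\tfrac c2\gamma^\nu(d^\nu)^2,\qquad g(\mathbf Q^{\nu+1})\le(1-\gamma^\nu)g(\mathbf Q^\nu)+\gamma^\nu\,2LDd^\nu.$$

Square the second inequality, use the convexity of $t\mapsto t^2$, and insert the first:

$$g(\mathbf Q^{\nu+1})^2\le(1-\gamma^\nu)\,g(\mathbf Q^\nu)^2+\frac{8L^2D^2}{c}\big(U(\mathbf Q^{\nu+1})-U(\mathbf Q^\nu)\big).\tag{8}$$

The increments of $U$ are nonnegative and summable, so $\sum_\nu\gamma^\nu=\infty$ forces $g(\mathbf Q^\nu)\to0$ (Lemma 4). Errors and infeasible starting points only add summable terms.

**Theorem 1.** *Assume (6), and let*

$$\gamma^\nu\in(0,1],\qquad\gamma^\nu\to0,\qquad\sum\nolimits_\nu\gamma^\nu=\infty,\qquad\sum\nolimits_\nu\gamma^\nu\epsilon^\nu<\infty.\tag{9}$$

**(a):** *A sequence $\{\mathbf Q^\nu\}\subset\Omega$ generated by Algorithm 1 either ends at a stationary point of (3), or is bounded and has only stationary points of (3) as limit points. In the latter case at least one limit point exists.*

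**(b):** *If some $\mathbf H_{ii}$ is nonzero, no stationary point of (3) is a local minimum of $U$ on $\mathcal Q$. In particular, this holds for all the points in (a).*

*Proof:* Part (a) is proved in Appendix A and part (b) in Appendix B. ∎

**Remark 2** (On Theorem 1). The case $\epsilon^\nu\equiv0$ is [1, Th. 9]. The proviso in (b), tacit in [1], is necessary: if all direct channels vanish, then $U\equiv0$ and every feasible point is a minimum. Part (a) also contains [1, Th. 11], whose hypothesis $\sum_\nu(\gamma^\nu)^2<\infty$ is not needed. Per-user tolerances $\epsilon_i^\nu$ are covered by taking $\epsilon^\nu=\sum_i\epsilon_i^\nu$. The proof uses $\gamma^\nu\to0$ only to obtain $\gamma^\nu\le c/L$ for large $\nu$, so it applies equally to the small constant step-sizes mentioned in [1, Remark 10].

*Discussion on the implementation.* Theorem 1 does not depend on how $\mathbf Z^\nu$ is computed. The primal or dual decomposition of [1] may be stopped as soon as the tolerance $\epsilon^\nu$ is met. The dual scheme can then return covariance matrices that violate the interference constraints, which the theorem allows.

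## IV. Conclusions

For strongly concave approximations and under the conditions (9), stationarity of the limit points of the SCA method of [1] follows from two one-step inequalities, one for the sum-rate and one for the Frank–Wolfe gap. No regularity of the best-response map and no level-crossing argument are required. This part of the proof uses only (P1)–(P3) and the compactness and convexity of the feasible set, so it applies to any SCA scheme with those properties.

## Appendix A
## Proof of Theorem 1(a)

We first estimate the effect of a single step.

**Proposition 3.** *Assume (6). Let $\mathbf X,\mathbf W\in\mathcal Q$ and $\eta\ge0$ satisfy*

$$\langle\nabla\widetilde U(\mathbf W;\mathbf X),\mathbf Y-\mathbf W\rangle\le\eta,\qquad\forall\,\mathbf Y\in\mathcal Q.\tag{10}$$

*Let $0<\gamma\le\min\{1,c/L\}$, $\mathbf X^+\triangleq(1-\gamma)\mathbf X+\gamma\mathbf W$, and $d\triangleq\|\mathbf W-\mathbf X\|$. Then:*

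**(a):** $U(\mathbf X^+)-U(\mathbf X)\ge\gamma\big(\tfrac c2d^2-\eta\big)$;

**(b):** $g(\mathbf X^+)\le(1-\gamma)\,g(\mathbf X)+\gamma\,(2LDd+\eta)$.

*Proof:* **(a):** By (P1), (P3), and (10) with $\mathbf Y=\mathbf X$,

$$\langle\nabla U(\mathbf X),\mathbf W-\mathbf X\rangle\ge\langle\nabla\widetilde U(\mathbf W;\mathbf X),\mathbf W-\mathbf X\rangle+cd^2\ge cd^2-\eta.$$

Taylor's formula and (P2) give $U(\mathbf X^+)-U(\mathbf X)\ge\gamma(cd^2-\eta)-\frac L2\gamma^2d^2$. Now use $L\gamma\le c$.

**(b):** By (P1) and (P2), $\nabla U(\mathbf X)$ is within $\gamma Ld$ of $\nabla U(\mathbf X^+)$ and within $Ld$ of $\nabla\widetilde U(\mathbf W;\mathbf X)$. Hence, for every $\mathbf Y\in\mathcal Q$,

$$\begin{aligned}\langle\nabla U(\mathbf X^+),\mathbf Y-\mathbf X^+\rangle&\le\langle\nabla U(\mathbf X),\mathbf Y-\mathbf X^+\rangle+\gamma LDd\\&=(1-\gamma)\langle\nabla U(\mathbf X),\mathbf Y-\mathbf X\rangle+\gamma\langle\nabla U(\mathbf X),\mathbf Y-\mathbf W\rangle+\gamma LDd\\&\le(1-\gamma)\,g(\mathbf X)+\gamma(\eta+LDd)+\gamma LDd,\end{aligned}$$

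where the last line uses (4) and (10). Maximize over $\mathbf Y$. ∎

**Lemma 4.** *Let $\gamma^\nu\in(0,1]$ with $\sum_\nu\gamma^\nu=\infty$, and let $a^\nu,b^\nu\ge0$ with $\sum_\nu b^\nu<\infty$. If $a^{\nu+1}\le(1-\gamma^\nu)a^\nu+b^\nu$ for all large $\nu$, then $a^\nu\to0$ and $\sum_\nu\gamma^\nu a^\nu<\infty$.*

*Proof:* For large $m$ and $n>m$, unrolling gives

$$a^n\le a^m\exp\Big(-\sum\nolimits_{\nu=m}^{n-1}\gamma^\nu\Big)+\sum\nolimits_{\nu\ge m}b^\nu.$$

Let $n\to\infty$ and then $m\to\infty$. For the second claim, sum $\gamma^\nu a^\nu\le a^\nu-a^{\nu+1}+b^\nu$. ∎

*Proof of Theorem 1(a):* Suppose that the algorithm does not stop. Put $\mathbf W^\nu\triangleq\hat{\mathbf Q}(\mathbf Q^\nu)$, let $\mathbf X^0$ be the point of $\mathcal Q$ nearest to $\mathbf Q^0$, and define

$$\mathbf X^{\nu+1}\triangleq(1-\gamma^\nu)\mathbf X^\nu+\gamma^\nu\mathbf W^\nu\in\mathcal Q,\qquad\delta^\nu\triangleq\|\mathbf Q^\nu-\mathbf X^\nu\|,\qquad d^\nu\triangleq\|\mathbf W^\nu-\mathbf X^\nu\|.$$

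(For exact updates from a feasible point, $\mathbf X^\nu=\mathbf Q^\nu$ and $\delta^\nu=0$.) Subtracting this update from (S.3) gives $\delta^{\nu+1}\le(1-\gamma^\nu)\delta^\nu+\gamma^\nu\epsilon^\nu$. By Lemma 4,

$$\delta^\nu\to0\qquad\text{and}\qquad\sum\nolimits_\nu\gamma^\nu\delta^\nu<\infty.\tag{11}$$

From now on, let $\nu$ be so large that $\mathbf Q^\nu\in\mathcal N$ and $\gamma^\nu\le c/L$. First-order optimality in (7) reads

$$\langle\nabla\widetilde U(\mathbf W^\nu;\mathbf Q^\nu),\mathbf Y-\mathbf W^\nu\rangle\le0,\qquad\forall\,\mathbf Y\in\mathcal Q.$$

By (P2), replacing $\mathbf Q^\nu$ with $\mathbf X^\nu$ changes the left side by at most $LD\delta^\nu$. Thus Proposition 3 applies to $\mathbf X^\nu$ and $\mathbf W^\nu$ with $\eta=LD\delta^\nu$.

Since $U$ is bounded on $\mathcal Q$, summing Proposition 3(a) and using (11) gives

$$\sum\nolimits_\nu\gamma^\nu(d^\nu)^2<\infty.\tag{12}$$

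Squaring Proposition 3(b) and using the convexity of $t\mapsto t^2$ gives

$$g(\mathbf X^{\nu+1})^2\le(1-\gamma^\nu)\,g(\mathbf X^\nu)^2+L^2D^2\gamma^\nu(2d^\nu+\delta^\nu)^2.$$

The last term is summable by (11) and (12), because $(2d+\delta)^2\le8d^2+2\delta$ for $0\le\delta\le1$. Lemma 4 yields $g(\mathbf X^\nu)\to0$.

Finally, $\{\mathbf X^\nu\}$ lies in the compact set $\mathcal Q$ and $\delta^\nu\to0$. So $\{\mathbf Q^\nu\}$ is bounded and has the same limit points as $\{\mathbf X^\nu\}$. They belong to $\mathcal Q$, and $g$ vanishes at each of them by continuity. ∎

## Appendix B
## Proof of Theorem 1(b)

Let $\mathbf Q\in\mathcal Q$ be both stationary and a local minimum. For every $\mathbf Y\in\mathcal Q$, the number $\langle\nabla U(\mathbf Q),\mathbf Y-\mathbf Q\rangle$ is then both nonpositive and nonnegative. Since $\mathbf 0\in\mathcal Q$, it follows that $\langle\nabla U(\mathbf Q),\mathbf Y\rangle=0$ for all $\mathbf Y\in\mathcal Q$. By (1), this reads

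$$\sum\nolimits_i\operatorname{tr}\Big[\mathbf S_i(\mathbf Q)^{-1}\big(\mathbf S_i(\mathbf Y)-\mathbf R_{n_i}\big)-\mathbf R_i(\mathbf Q)^{-1}\big(\mathbf R_i(\mathbf Y)-\mathbf R_{n_i}\big)\Big]=0.\tag{13}$$

Taking $\mathbf Y=\mathbf Q$ gives

$$\sum\nolimits_i\operatorname{tr}\big[\big(\mathbf R_i(\mathbf Q)^{-1}-\mathbf S_i(\mathbf Q)^{-1}\big)\mathbf R_{n_i}\big]=0.$$

Since $\mathbf R_i(\mathbf Q)^{-1}\succeq\mathbf S_i(\mathbf Q)^{-1}$ and $\mathbf R_{n_i}\succ\mathbf 0$, we obtain $\mathbf S_i(\mathbf Q)=\mathbf R_i(\mathbf Q)$ for all $i$. With $\mathbf Y=(s\mathbf I)_{i=1}^I$ and small $s>0$, equation (13) now becomes

$$\sum\nolimits_i\operatorname{tr}\big[\mathbf H_{ii}^H\mathbf R_i(\mathbf Q)^{-1}\mathbf H_{ii}\big]=0.$$

Hence every $\mathbf H_{ii}$ is zero, contrary to the hypothesis. ∎
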